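# Learning Prediction Intervals over VC-Major Classes: The Exact Logarithmic Price of Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction intervals that minimize empirical width under an empirical coverage constraint, with endpoints from a VC-major class. The original generalization bound for this setting rests on a false combinatorial claim, as Chen et al. (2021) observed. We determine the correct rate under a bounded conditional density. If the class has dimension $d\ge2$ and $\kappa$ measures its spread relative to the noise, the worst-case coverage error is of order $\sqrt{d\kappa/n}\,\log(n/(d\kappa))$. The upper bound comes from an entropy estimate for VC-major classes with no logarithmic factor. The lower bound comes from a class of dimension two, built by subdividing a triangle, whose error exceeds the classical $(\log n)^{3/4}/\sqrt n$ rate for monotone functions. On this class, a smaller safety margin makes every empirical optimizer undercover, and no learner with endpoints in the class can avoid the loss in both coverage and width.

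## 1 Introduction

A prediction interval (PI) for regression should be short and should contain the outcome with a prescribed probability. A direct way to learn one is to minimize the average width on the data while requiring the empirical coverage to exceed the target by a margin. The margin must absorb the overfitting of coverage, and its size depends on the class from which the endpoints are drawn.

Two complexity conditions have been proposed for this class. Rosenfeld et al. (2018) assume that it is *VC-major*, meaning that its level sets form a class of Vapnik–Chervonenkis (VC) dimension $d$. Their Theorem 1 asserts that the coverage events then have VC dimension at most $10d$, which would justify a margin of order $\sqrt{d/n}$. Chen et al. (2021) point out that this conflicts with an example of Dudley (1987). They develop finite-sample guarantees for *VC-subgraph* and Lipschitz classes instead. For a general VC-major class, their theory gives consistency under a bounded conditional density, but no rate.

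The VC-major condition is worth recovering. For translation-invariant classes, which Chen et al. work with, it is strictly weaker than the VC-subgraph condition. It also survives composition with an arbitrary monotone link, so it covers monotone single-index models and isotonic post-processing. In this paper, we ask what margin a VC-major class really needs. The answer has two parts.

**A Joint Guarantee with One Logarithm.** Under a bounded conditional density, a margin of order $\sqrt{d\kappa/n}\log(n/(d\kappa))$ secures both coverage and width. The main step shows that a bounded VC-major class has $L_1$ entropy $O(d/\epsilon)$. We encode the level sets of a function one at a time, each inside the gap left by two earlier ones.

**Necessity of the Logarithm.** For every $d\ge2$ this order is exact, simultaneously in $n$, $d$ and $\kappa$. The one-dimensional case suggests otherwise, since for monotone functions the Leighton–Shor theorem improves the logarithm to $(\log n)^{3/4}$. We show that this improvement disappears at dimension two. The loss affects the empirical optimizer itself, and a different training or calibration rule within the class cannot remove it.

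## 2 Related Work

We begin with the two closest lines of work and then credit the sources of our techniques.

**Generalization of PIs.** Chen et al. (2021) obtain a margin of order $\sqrt{(V/n)\log(n/V)}$ for classes of VC-subgraph dimension $V$. For a VC-major class, $V$ can be infinite even when $d=1$. Their Theorem A.2 transfers the Glivenko–Cantelli property from a function class to its coverage events under a bounded density. Our result gives the sharp rate of this transfer for VC-major classes. We use their formulation, their envelope condition and their reduction of joint guarantees to two deviation bounds.

**Lower Layers.** A VC-major class of dimension one has nested level sets, so its members are monotone in a single ordering. Subgraphs of monotone functions, called lower layers, violate the central limit theorem under the uniform distribution on the square (Dudley, 1982). Their exact deviation rate is $(\log n)^{3/4}/\sqrt n$ (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Some logarithmic loss was therefore known to be necessary. We know of no earlier VC-major example with a larger loss under a bounded density.

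**Other Related Work.** Giné and Koltchinskii (2006, Section 3) bound the $L_2$ entropy of VC-major classes by $1/\epsilon$ up to logarithmic factors. Baraud (2016) bounds the empirical process indexed by the functions themselves, which corresponds to width rather than coverage. An extra logarithm in the entropy would give $(\log n)^{3/2}$ in our chaining argument, so we need to remove it.

Our recursion has the shape of the Laakso graphs, which are known to embed in $L_1$ (Laakso, 2002; Lee et al., 2005). Here the shape must be realized by sets of VC dimension two. We do so by verifying the ABA-free property of Keszegh and Pálvölgyi (2019). Gaining a fluctuation at each scale by greedy choices follows the lower-layer arguments above, and our bound for general learners uses a hypercube prior of Assouad type.

## 3 PI Learning over VC-Major Classes

We observe $n$ i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times\mathbb R$ with law $\pi$ and empirical law $\hat\pi$. For $L\le U$ in a class $\mathcal H$, the coverage rate and interval width are
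$$\mathrm{CR}(L,U)=\pi\big(L(X)\le Y\le U(X)\big),\qquad \mathrm{IW}(L,U)=\mathbb E_\pi[U(X)-L(X)].$$
Hats denote their empirical versions. For a target level $1-\alpha$ and a margin $t\ge0$, we consider
$$\widehat{\mathrm{opt}}(t):\quad \min_{L,U\in\mathcal H,\ L\le U}\ \widehat{\mathrm{IW}}(L,U)\quad\text{subject to}\quad \widehat{\mathrm{CR}}(L,U)\ge1-\alpha+t .$$
Let $R_t^*(\mathcal H)$ be the optimal value of the same problem with the hats removed.

**Assumption 1.** $\mathcal H$ is closed under adding real constants.

**Assumption 2.** $\mathcal H$ is VC-major of dimension at most $d$, where $d\ge1$. That is, the sets $\{h>u\}$ with $h\in\mathcal H$ and $u\in\mathbb R$ have VC dimension at most $d$.

**Assumption 3.** Given $X$, the outcome has a density bounded by $D$. The centered envelope $H(x)=\sup_{h\in\mathcal H}|h(x)-\mathbb E_\pi h(X)|$ satisfies $\mathbb E_\pi\exp(H(X)^2/M^2)\le2$.

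Under Assumption 1, the level set $\{h>u\}$ is the slice at height zero of the subgraph of $h-u$. Hence every VC-subgraph class satisfying Assumption 1 also satisfies Assumption 2. Monotone functions show that the converse fails.

We write
$$\kappa=\max\{1,DM\},\qquad \rho_n=\sqrt{\frac{d\kappa}{n}}\,\log\Big(e+\frac{n}{d\kappa}\Big).$$
The letters $c$ and $C$ denote positive universal constants. We assume the usual measurability conditions for empirical processes. They hold for the class constructed below, which consists of the translates of countably many functions.

## 4 Joint Coverage-Width Guarantees

Our first result measures the size of a VC-major class. Let $N(\epsilon,\mathcal F,L_1(\mu))$ be the number of $L_1(\mu)$ balls of radius $\epsilon$ needed to cover $\mathcal F$.

**Theorem 4.1 (Entropy of VC-major classes).** *Let $\mathcal F$ be a class of $[0,1]$-valued functions that is VC-major of dimension at most $d$. For every probability measure $\mu$ and every $\epsilon>0$,*
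$$\log N(\epsilon,\mathcal F,L_1(\mu))\le Cd/\epsilon .$$

A bounded conditional density turns the $L_1$ distance between two functions into a bound on the probability between their graphs. Chaining then costs $\sqrt{d\kappa/n}$ at each of about $\log(n/(d\kappa))$ scales, which leads to the following guarantee.

**Theorem 4.2 (Joint guarantee for VC-major classes).** *Under Assumptions 1–3,*
$$\mathbb E\sup_{L,U\in\mathcal H,\ L\le U}\big|\widehat{\mathrm{CR}}(L,U)-\mathrm{CR}(L,U)\big|\le C\rho_n. \tag{4.1}$$
*Let $\eta\in(0,1)$ and suppose that $t:=C\rho_n+\sqrt{\log(2/\eta)/(2n)}<\alpha/2$. With probability at least $1-\eta$, every optimal solution $(\hat L,\hat U)$ of $\widehat{\mathrm{opt}}(t)$ satisfies*
$$\mathrm{CR}(\hat L,\hat U)\ge1-\alpha,\qquad \mathrm{IW}(\hat L,\hat U)\le R^*_{2t}(\mathcal H)+CM\sqrt{\frac{d\log(4/\eta)}{n}} .$$

The learned interval is thus valid, and it competes with an oracle whose target is raised by $O(\rho_n)$. We keep $R^*_{2t}$ as the benchmark because its distance from $R_0^*$ is a property of the population problem alone. The lower bound uses a benchmark of the same form.

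## 5 Sharpness of the Margin

Fix $d\ge2$, $\alpha\in(0,1/2]$, and $D,M$ with $DM\ge1$. We construct a class $\mathcal H$ that satisfies Assumptions 1–2 and whose members have oscillation $\sup h-\inf h\le M/2$. It therefore meets the envelope condition under every distribution. We also construct a law $\pi_0$ under which $Y$, given $X$, is uniform on an interval of length $2/D$. Neither $\mathcal H$ nor $\pi_0$ depends on $n$.

**Theorem 5.1 (Smaller margins undercover).** *Let $\pi=\pi_0$, $n\ge Cd\kappa/\alpha^4$ and $0\le t\le c\rho_n$. With probability at least $0.9$, the problem $\widehat{\mathrm{opt}}(t)$ is feasible, and every feasible pair whose empirical width is within $c\rho_n/D$ of the optimal value has*
$$\mathrm{CR}(L,U)\le1-\alpha-c\rho_n .$$

In particular, (4.1) is sharp up to a universal constant. Undercoverage alone can be repaired on held-out data. The next result shows that the loss then moves to the width.

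**Theorem 5.2 (Lower bound for all proper learners).** *Let $n\ge Cd\kappa/\alpha^4$. Consider any learner, possibly randomized, that maps $n$ observations to a pair $\hat L\le\hat U$ in $\mathcal H$. There is a law $\pi$ satisfying Assumption 3 under which, with probability at least $0.9$,*
$$\mathrm{CR}(\hat L,\hat U)<1-\alpha-c\rho_n\qquad\text{or}\qquad \mathrm{IW}(\hat L,\hat U)>R^*_{c\rho_n}(\mathcal H)+c\rho_n/D .$$
*Each conditional density of $\pi$ is supported on an interval, where it is continuous and lies in $[D/4,3D/4]$.*

Theorem 5.2 applies to any calibration scheme that selects among candidates from $\mathcal H$, including that of Chen et al. (2021), with $n$ counting both training and calibration data. For fixed $\kappa$, the last term in Theorem 4.2 is of smaller order than $\rho_n/D$. The empirical optimization with a margin of order $\rho_n$ is therefore rate-optimal among such learners.

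**Triangle Subdivisions.** An *ordered triangle* is a nondegenerate planar triangle with listed vertices, $T=(v_1,v_2,v_3)$. Let $v_{ij}=(v_i+v_j)/2$. Given a choice $\sigma\in\{0,1\}$, we split $T$ into four ordered children of equal area:

| | child 1 | child 2 | child 3 | child 4 |
|---|---|---|---|---|
| $\sigma=0$ | $(v_1,v_{12},v_{13})$ | $(v_{12},v_2,v_{13})$ | $(v_2,v_{13},v_{23})$ | $(v_{13},v_{23},v_3)$ |
| $\sigma=1$ | $(v_1,v_{12},v_{13})$ | $(v_{12},v_{13},v_2)$ | $(v_{13},v_2,v_{23})$ | $(v_{13},v_{23},v_3)$ |

As sets, the children do not depend on $\sigma$. The choice changes the vertex order of the two middle children, and hence how they are split next.

Start from the root $((0,0),(1,0),(1,1))$ and split $k$ times, making a separate choice at every triangle. The resulting *subdivision of depth $k$* has $4^k$ leaves, ranked lexicographically by child index. It defines a function equal to $l/4^k$ on the $l$-th leaf. Let $\mathcal F_k$ be the set of these functions and $\mathcal F=\bigcup_{k\ge0}\mathcal F_k$. Their domain $\Delta$ is the root with the edges of all possible descendants removed, and $\mu$ denotes the uniform law on $\Delta$.

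**Theorem 5.3 (Dimension of the triangle class).** *The class $\mathcal F$ is VC-major of dimension at most two.*

Every child is an affine copy of its parent, so a learner has the same freedom to overfit at every scale. Theorem 5.3 says that this freedom does not raise the dimension.

**The Hypothesis Class.** By rescaling $Y$ and $\mathcal H$, we may take $D=2$ and $M=\kappa/2$. Put
$$w=\alpha/2,\qquad q=\lfloor\kappa/(4w)\rfloor\ge1,\qquad d'=\lfloor d/2\rfloor,\qquad B=qd',$$
so that $d\kappa/24\le wB\le d\kappa/8$. The feature space $\mathcal X=\Delta\times\{1,\dots,q\}\times\{1,\dots,d'\}$ consists of $B$ *blocks*, each a copy of $\Delta$. For an array $f=(f_{ij})\in\mathcal F^B$, let
$$h_f(x,i,j)=w\big(i+f_{ij}(x)\big),\qquad \mathcal H=\{h_f+\beta:\ f\in\mathcal F^B,\ \beta\in\mathbb R\}.$$
The oscillation is at most $wq\le M/2$. Two points with different $i$ are ordered in the same way by every member of $\mathcal H$, so they cannot be shattered. By Theorem 5.3, a shattered set has at most two points for each $j$, and Assumption 2 follows.

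For $X=(x,i,j)$, write $Z=Y-wi$. Under $\pi_0$, the feature $X$ is uniform on $\mathcal X$, and $Z$ is independent of $X$ and uniform on $[0,1]$.

## 6 Conclusion

We have determined the margin needed to learn PIs from a VC-major class under a bounded conditional density. From dimension two onward, the worst-case margin exceeds the parametric rate by exactly one logarithm, and no learner with endpoints in the class avoids this cost. Our lower bound does not cover learners that output endpoints outside the class. It also leaves open whether the full logarithm can occur when the level sets are Euclidean half-spaces.

## Appendix A. Empirical Process Background

Write $\|\hat\pi-\pi\|_{\mathcal G}$ for the largest absolute deviation over a class $\mathcal G$ of sets or functions. We abbreviate van der Vaart and Wellner (1996) as VW and use the following facts.

**(F1)** A class of sets of VC dimension at most $d$ has $L_1$ covering number at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$, for $\epsilon\in(0,1]$ and any probability measure (Haussler, 1995).

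**(F2)** If all sets of such a class $\mathcal G$ lie in one set of probability $p$, then $\mathbb E\|\hat\pi-\pi\|_{\mathcal G}\le C\sqrt{dp/n}$ (VW, Theorems 2.6.7 and 2.14.1).

**(F3)** If a function class $\mathcal G$ has an envelope of sub-Gaussian norm at most $M$, then $\|\hat\pi-\pi\|_{\mathcal G}$ has sub-Gaussian norm at most $C(\mathbb E\|\hat\pi-\pi\|_{\mathcal G}+M/\sqrt n)$ (VW, Theorem 2.14.5).

**(F4)** If $\mathcal G$ is finite, $|g|\le1$ and $\pi g^2\le\delta$ on $\mathcal G$, and $\ell=\log(1+|\mathcal G|)$, then $\mathbb E\|\hat\pi-\pi\|_{\mathcal G}\le C(\sqrt{\delta\ell/n}+\ell/n)$ (VW, Lemmas 2.2.9–2.2.10).

**(F5)** If a class of sets has at most $e^\ell$ traces on any $2n$ points, then with probability at least $1-4e^{\ell-nu^2/4}$ all its sets satisfy $\hat\pi(A)-\pi(A)\le u\sqrt{\hat\pi(A)}$ (Boucheron et al., 2005, Theorem 5.1). This inequality implies $\hat\pi(A)\le2\pi(A)+u^2$, so
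$$\mathbb E\sup_A\hat\pi(A)\le2\sup_A\pi(A)+C(\ell+1)/n.$$

**(F6)** Let $V$ be a centered Poisson variable or a sum of independent symmetric signs, with variance $m\ge1$. Then $\mathbb EV_+\ge\sqrt m/4$. Indeed, $\mathbb EV^4\le4m^2$, and Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}(\mathbb EV^4)^{-1/2}$.

We also use Sauer's lemma, the bounded-differences inequalities of McDiarmid and Efron–Stein, and the standard contraction and desymmetrization inequalities.

## Appendix B. Technical Proofs

### B.1 Proofs for Results in Section 4

**Proof of Theorem 4.1.** One ball suffices if $\epsilon\ge1$. Otherwise choose $K$ with $5\cdot2^{-K}\le\epsilon<10\cdot2^{-K}$, and let $\delta_k=2^{k-2K}$ for $1\le k\le K$.

For each measurable $G$ and each $\delta>0$, fix a family $\mathcal N(G,\delta)$ of subsets of $G$ that approximates every trace $\{f>u\}\cap G$ to within $\mu$-measure $\delta$. By (F1) applied to $\mu(\cdot\mid G)$, we may take
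$$|\mathcal N(G,\delta)|\le\big(30(1+\mu(G)/\delta)\big)^d .$$

Given $f\in\mathcal F$, let $A_u=\{f>u\}$ for $0<u<1$. We construct nested approximations $\hat A_u$, starting from $\hat A_0=A_0:=\mathcal X$ and $\hat A_1=A_1:=\emptyset$. At stage $k$, take each odd multiple $u\in(0,1)$ of $2^{-k}$. Put $u^\pm=u\pm2^{-k}$ and $G_u=\hat A_{u^-}\setminus\hat A_{u^+}$. Choose $N_u\in\mathcal N(G_u,\delta_k)$ within $\delta_k$ of $A_u\cap G_u$, and set $\hat A_u=\hat A_{u^+}\cup N_u$. This preserves nesting.

Since $A_{u^+}\subset A_u\subset A_{u^-}$,
$$\hat A_u\setminus A_u\subset(\hat A_{u^+}\setminus A_{u^+})\cup(N_u\setminus A_u),$$
$$A_u\setminus\hat A_u\subset(A_{u^-}\setminus\hat A_{u^-})\cup\big((A_u\cap G_u)\setminus N_u\big).$$
Each one-sided error is inherited from only one neighbor. By induction, each has measure at most $\sum_k\delta_k\le2^{1-K}$. Therefore $\hat f=2^{-K}\sum_{0<u<1}1_{\hat A_u}$, summed over multiples of $2^{-K}$, satisfies $\|f-\hat f\|_{L_1(\mu)}\le5\cdot2^{-K}\le\epsilon$.

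It remains to count the possible $\hat f$. The $2^{k-1}$ gaps at stage $k$ are determined by the earlier stages and partition $\mathcal X$. By concavity of the logarithm, the log-number of possible outputs is at most
$$\sum_{k=1}^Kd\,2^{k-1}\log\big(30(1+2\cdot4^{K-k})\big)\le Cd\,2^K\le Cd/\epsilon.\qquad\square$$

**Proof of Theorem 4.2.** Let $S_h=\{(x,y):y<h(x)\}$ and $\bar S_h=\{(x,y):y\le h(x)\}$, and let $\mathcal S$ collect both kinds of subgraph. We first treat bounded oscillation.

**Lemma B.1.** *Suppose that Assumptions 1–2 hold, the conditional density is at most $D$, and every $h\in\mathcal H$ has oscillation at most $M'$. With $\nu=d\max\{1,DM'\}$,*
$$\mathbb E\|\hat\pi-\pi\|_{\mathcal S}\le C\sqrt{\nu/n}\,\log(e+n/\nu).$$

*Proof.* We may assume that $\epsilon:=\sqrt{\nu/n}\le1$.

*Covering.* Write $h=\beta+g$ with $0\le g\le M'$. The density bound gives
$$\pi(S_{\beta+g}\triangle S_{\beta+g_0})\le D\,\mathbb E_\pi|g(X)-g_0(X)|.$$
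Cover the functions $g$ at radius $\delta/(2D)$ using Theorem 4.1. For each center $g_0$, the nested sets $S_{\beta+g_0}$, $\beta\in\mathbb R$, can be covered at radius $\delta/2$ by at most $1+2/\delta$ sets. Hence
$$\log N(\delta,\mathcal S,L_1(\pi))\le C\nu/\delta,\qquad0<\delta\le1, \tag{B.1}$$
with sets as centers.

*Discretization.* Let $\tau=\epsilon/D$, and let $\mathcal G$ be the class of sets
$$G_h=\bigcup_{k\in\mathbb Z}\{h>k\tau\}\times((k-1)\tau,k\tau].$$
Then $G_h\subset S_h\subset\bar S_h\subset G_{h+\tau}$ and $\pi(G_{h+\tau}\setminus G_h)\le\epsilon$. Consequently $\|\hat\pi-\pi\|_{\mathcal S}\le\|\hat\pi-\pi\|_{\mathcal G}+\epsilon$.

A set shattered by $\mathcal G$ has at most $d$ points in each horizontal strip. If it meets strips $k<k'$, then some $h$ takes one value at most $k\tau$ and another above $k'\tau$, so $(k'-k)\tau<M'$. Thus $\mathcal G$ has VC dimension at most $d(1+M'/\tau)\le2\nu/\epsilon=2n\epsilon$.

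*Chaining.* Choose $K\ge0$ with $\epsilon\le2^{-K}<2\epsilon$. By (B.1), each $G\in\mathcal G$ has approximations $A_0(G)=\emptyset,A_1(G),\dots,A_K(G)$ such that $\pi(G\triangle A_k(G))\le2^{1-k}$ and $A_k$ takes at most $\exp(C\nu2^k)$ values. By (F4), the links $1_{A_k}-1_{A_{k-1}}$ have expected maximal deviation at most
$$C\big(\sqrt{\nu/n}+\nu2^k/n\big)\le C\epsilon .$$
All links together contribute at most $CK\epsilon$.

The remainders $G\triangle A_K(G)$ have probability at most $4\epsilon$. By Sauer's lemma, they have at most $e^{C\nu/\epsilon}(e/\epsilon)^{2n\epsilon}$ traces on $2n$ points. By (F5), their expected maximal empirical probability is at most $C\epsilon\log(e/\epsilon)$. Adding these bounds proves the lemma. $\square$

We return to the theorem. Partition $\mathcal X$ into $\mathcal X_0=\{H\le M\}$ and $\mathcal X_j=\{2^{j-1}M<H\le2^jM\}$ for $j\ge1$. Since $\mathbb EH^2\le M^2$, these sets have probabilities $p_j\le4^{1-j}$. On $\mathcal X_j$, the oscillation is at most $2^{j+1}M$.

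Let $n_j$ count the observations in $\mathcal X_j$. Condition on which part each observation falls in, and apply Lemma B.1 to each conditional law. This gives
$$\mathbb E\|\hat\pi-\pi\|_{\mathcal S}\le\sum_{j\ge0}\Big(C\rho_n\,\mathbb E\sqrt{2^{j+1}n_j/n}+\mathbb E|n_j/n-p_j|\Big)\le C\rho_n\sum_{j\ge0}\sqrt{2^jp_j}\le C\rho_n. \tag{B.2}$$
The coverage event is $\bar S_U\setminus S_L$ with $S_L\subset\bar S_U$, so (4.1) follows.

For the width, write $g=h-\mathbb E_\pi h$ as
$$g=\int_0^\infty\big(1_{\{g>u\}}-1_{\{g\le-u\}}\big)\,du.$$
Both sets lie in $\{H\ge u\}$, which has probability at most $2e^{-u^2/M^2}$. Integrating (F2) over $u$ gives $\mathbb E\|\hat\pi-\pi\|_{\mathcal H}\le CM\sqrt{d/n}$.

By (F3) and McDiarmid's inequality, with probability at least $1-\eta$ all coverage errors are at most $t$ and all width errors are at most $CM\sqrt{d\log(4/\eta)/n}$. We finish as in Theorem 4.2 of Chen et al. (2021). On this event, every pair feasible for $\widehat{\mathrm{opt}}(t)$ has coverage at least $1-\alpha$, and every pair with coverage at least $1-\alpha+2t$ is feasible. Comparing empirical widths gives the claim. $\square$

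### B.2 Proofs for Results in Section 5

**Proof of Theorem 5.3.** We attach a slope to each level set and show that it controls how the set separates pairs of points.

*Slopes of a triangle.* The side vectors of $T=(v_1,v_2,v_3)$ are $a=v_2-v_1$ and $b=v_3-v_2$. Up to order and a factor $1/2$, the side vectors of its children are:

- $a$ and $b$ for children 1 and 4;
- $a$ and $b-a$ for children 2 and 3, if $\sigma=0$;
- $b$ and $a-b$ for children 2 and 3, if $\sigma=1$.

A linear functional that is positive on both side vectors of a child is therefore positive on those of its parent. The root has side vectors $(1,0)$ and $(0,1)$. So for every descendant $T$, a functional positive on $a$ and $b$ is a positive multiple of $\varphi_\theta(x)=x_1+\theta x_2$ for some $\theta>0$. Define
$$I(T)=\{\theta>0:\varphi_\theta(a)>0,\ \varphi_\theta(b)>0\}.$$
This is a nonempty interval, and it contains the intervals of all children of $T$. Middle children obtained from different choices of $\sigma$ have disjoint intervals, because $\varphi_\theta(b-a)$ has opposite signs on them.

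A point $x=v_1+u_1a+u_2b$ of $T\cap\Delta$ lies in the child with index
$$j_T(x)=1+1_{\{u_1>1/2\}}+1_{\{u_1+u_2>1\}}+1_{\{u_2>1/2\}}, \tag{B.3}$$
whatever $\sigma$ is. This index is nondecreasing in $u_1$ and $u_2$. If $j_T(x)>j_T(y)$, then $x-y$ has a positive coordinate in the basis $(a,b)$, and hence
$$\varphi_\theta(x-y)>0\quad\text{for some }\theta\in I(T). \tag{B.4}$$

*Slopes of a level set.* A level set $S\ne\emptyset,\Delta$ is the union of the leaves of rank greater than some $l\ge1$ in some subdivision. Fix such a representation, and choose $\theta(S)$ in the interval of the $l$-th leaf. We claim that
$$x\in S\setminus S',\quad y\in S'\setminus S\qquad\Longrightarrow\qquad\big(\theta(S)-\theta(S')\big)(x_2-y_2)>0. \tag{B.5}$$

Let $T$ be the smallest triangle containing $x$ and $y$ in the subdivision of $S$. Then $j_T(x)>j_T(y)$. The leaves below $T$ have consecutive ranks, so they include the $l$-th leaf, and $\theta(S)\in I(T)$. Define $T'$ in the same way for $S'$. Then $j_{T'}(x)<j_{T'}(y)$ and $\theta(S')\in I(T')$.

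Follow the two sequences of ordered triangles from the root to $T$ and to $T'$. If $x$ and $y$ were separated while these sequences still agreed, we would have $T=T'$, contradicting the two inequalities. So the sequences first diverge while $x$ and $y$ lie in a common child. This can only be a middle child, reached with different choices of $\sigma$. Hence $I(T)$ and $I(T')$ are disjoint.

By (B.4), there are $\theta\in I(T)$ and $\theta'\in I(T')$ with $\varphi_\theta(x-y)>0>\varphi_{\theta'}(x-y)$. Subtracting gives $(\theta-\theta')(x_2-y_2)>0$. Since the intervals are disjoint, $\theta(S)-\theta(S')$ has the sign of $\theta-\theta'$. This proves (B.5).

*No three points are shattered.* Label three points so that $y_2\le x_2\le z_2$. Suppose that $S$ has trace $\{x\}$ and $S'$ has trace $\{y,z\}$. By (B.5), the numbers $x_2-y_2$ and $x_2-z_2$ are nonzero and have the same sign, which is impossible. $\square$

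Both lower bounds use the next lemma, which collects a fixed gain at every second level of the subdivision. A *grid interval of order $k$* is an interval $((l-1)16^{-k},l16^{-k}]\subset(0,1]$ with $l$ an integer.

For an ordered triangle $T$, in the coordinates of (B.3), let
$$\tilde T=\{u_1>1/2,\ u_2>1/4,\ 2u_1+u_2<3/2\}.$$
This triangle lies in child 2 and has $1/32$ of the area of $T$. The corresponding coordinates $(u_1',u_2')$ in child 2 are
$$(2u_1+2u_2-1,\ 2u_2)\ \text{ if }\sigma=0,\qquad(2u_1+2u_2-1,\ 2u_1-1)\ \text{ if }\sigma=1 .$$
By (B.3), $\tilde T$ lies in the eighth of the sixteen grandchildren if $\sigma=0$, and in the sixth if $\sigma=1$.

**Lemma B.2.** *Let $W$ be a random signed measure on $\Delta\times(0,1]$ whose values have mean zero and whose restrictions to disjoint sets are independent. Suppose that*
$$\mathbb E\,W(\tilde T\times J')_+\ge\omega16^{-k}$$
*for all $0\le k<K$, all possible triangles $T$ at depth $2k$, and all grid intervals $J'$ of order $k+1$. Then*
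$$\mathbb E\max_{f\in\mathcal F_{2K}}W\big(\{(x,z):z\le f(x)\}\big)\ge\omega K .$$

*Proof.* Take $T$ at depth $2k$ and a grid interval $J$ of order $k$. For a subdivision of $T$ down to depth $2K$, split $J$ into as many equal parts as there are leaves. Form the union over $l$ of the $l$-th leaf times the first $l$ parts of $J$. Let $V(T,J)$ be the maximum of $W$ over these unions.

We prove by downward induction on $k$ that
$$\mathbb EV(T,J)\ge\omega(K-k)16^{-k}.$$
The case $k=0$ is the lemma. For $k=K$, the variable $V(T,J)=W(T\times J)$ has mean zero.

For $k<K$, make the choice $\sigma$ at $T$ and the choice $0$ at its children, obtaining $T^\sigma_1,\dots,T^\sigma_{16}$. Split $J$ into $J_1,\dots,J_{16}$ from left to right. Then $V(T,J)\ge\max\{V_0,V_1\}$, where
$$V_\sigma=\sum_{l=1}^{16}\Big[W\Big(T_l^\sigma\times\bigcup_{l'<l}J_{l'}\Big)+V(T_l^\sigma,J_l)\Big].$$

Let $R=\tilde T\times J_7$. Since $\tilde T\subset T^0_8$, the variable $V_0-W(R)$ depends only on $W$ outside $R$. Since $\tilde T\subset T^1_6$, so does $V_1$. Both are therefore independent of $W(R)$, and by induction both have mean at least $\omega(K-k-1)16^{-k}$. Choosing $\sigma=0$ exactly when $W(R)>0$ gives
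$$\mathbb EV(T,J)\ge\mathbb E\,W(R)_++\omega(K-k-1)16^{-k}\ge\omega(K-k)16^{-k}.\qquad\square$$

We now fix notation for the two remaining proofs. Set
$$\lambda=nw/B,\qquad K=\lfloor\tfrac14\log_{16}\lambda\rfloor.$$
The condition $n\ge Cd\kappa/\alpha^4$ gives $\lambda\ge2\alpha^2n/(d\kappa)\ge\sqrt{n/(d\kappa)}$. For $C$ large, it follows that
$$K\ge1,\qquad\lambda\ge16^{4K},\qquad K\sqrt{wB/n}\ge c_0\rho_n,\qquad\rho_n\le\alpha/4, \tag{B.6}$$
where $c_0>0$ is universal. We choose $C$ last. In particular, we may assume that $\sqrt{d\kappa/n}$, and hence $n^{-1/2}$, is at most any prescribed universal multiple of $\rho_n$.

The class $\mathcal H$ contains
$$L_s(x,i,j)=wi+s\qquad\text{and}\qquad U_f=h_f+1-w,$$
the former because $\mathcal F_0=\{1\}$. Note that $Y\le U_f(X)$ exactly when $(Z-1+w)/w\le f_{ij}(x)$.

**Proof of Theorem 5.1.** Take $c\le\min\{1/2,c_0/800\}$. All functions in $\mathcal F_{2K}$ have the same integral. We can therefore fix a deterministic $s\in[0,1-w]$ such that
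$$\mathrm{CR}(L_s,U_f)=\mathrm{IW}(L_s,U_f)=1-\alpha-3c\rho_n\qquad\text{for all }f\in\mathcal F_{2K}^B .$$
Let $\Gamma$ be the maximum of $\widehat{\mathrm{CR}}(L_s,U_f)-\mathrm{CR}(L_s,U_f)$ over these arrays.

Replace the sample size by an independent Poisson variable $n'$ with mean $n$. This changes every count by at most $|n'-n|$, whose mean is at most $\sqrt n$. In each block, the points $(x,(Z-1+w)/w)$ with $Z>1-w$ then form a Poisson process on $\Delta\times(0,1]$ with uniform intensity and total mean $\lambda$.

A set $\tilde T\times J'$ in Lemma B.2 has expected count $\lambda\,256^{-k}/512\ge1$. By (F6), the lemma applies to the centered process with $\omega=\sqrt\lambda/100$. The region $Z\le1-w$ contributes a centered term that does not depend on $f$. Summing over the blocks,
$$\mathbb E\Gamma\ge\frac{BK\sqrt\lambda}{100n}-\frac1{\sqrt n}\ge\frac{c_0\rho_n}{100}-\frac1{\sqrt n}.$$
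By bounded differences, $\operatorname{Var}\Gamma\le1/n$. Thus $\Gamma\ge4c\rho_n$ with probability at least $0.95$. On this event, some pair $(L_s,U_f)$ is feasible for every $t\le c\rho_n$.

Next we control the empirical width. View $f\in\mathcal F^B$ as the function $(x,i,j)\mapsto f_{ij}(x)$, and let $\Omega=w\|\hat\pi-\pi\|_{\mathcal F^B}$. The level sets of these $[0,1]$-valued functions have VC dimension at most $2B$. Integrating (F2) over the levels gives
$$\mathbb E\Omega\le Cw\sqrt{B/n}\le C\sqrt{d\kappa/n}.$$
Hence $4\Omega\le c\rho_n$ with probability at least $0.95$. The term $wi$ cancels in every difference $U-L$, so all width errors are at most $2\Omega$.

On both events, any feasible pair within $c\rho_n/2$ of the empirical optimum satisfies
$$\mathrm{IW}(L,U)\le1-\alpha-3c\rho_n+c\rho_n/2+4\Omega\le1-\alpha-c\rho_n .$$
The conditional density under $\pi_0$ is at most one, so $\mathrm{CR}(L,U)\le\mathrm{IW}(L,U)$. $\square$

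**Proof of Theorem 5.2.** We hide independent signs in the conditional density. The oracle can exploit all of them, whereas the learner sees only a small fraction.

*The prior.* Let $\Lambda\ge1$ be a universal constant to be chosen, and set
$$m=\lceil\Lambda\lambda16^{-K}\rceil\ge16^{3K},\qquad N=Bm16^K\in[\Lambda nw,\,2\Lambda nw].$$
There are distinct points $x_1,\dots,x_m\in\Delta$ such that $\tilde T$ contains at least $m16^{-k}/64$ of them, for every possible $T$ at every depth $2k<2K$. Indeed, there are at most $36^K$ such triangles. For independent uniform points, Chernoff's bound gives failure probability at most $\exp(-16^{2K-1})$ for each, and the union bound is below one.

Under $\pi_*$, let $X$ be uniform on the $mB$ points $(x_r,i,j)$, and let $Z$ be independent and uniform on $[0,1]$. For each of the $N$ indices $e=(r,i,j,l)$ with $1\le l\le16^K$, define the upper cell
$$Q_e^+=\Big\{X=(x_r,i,j),\ \ \tfrac{Z-1+w}{w}\in\big((l-1)16^{-K},\,l16^{-K}\big]\Big\}.$$
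Let $Q_e^-$ be its translate by $-w$ in the $Z$ coordinate, and let $Q_e=Q_e^+\cup Q_e^-$. Each of the two cells has $\pi_*$-probability $w/N$.

Let $g$ be, as a function of $Z$, a tent of height $1/2$ on each upper cell and of height $-1/2$ on each lower cell. It vanishes at the cell endpoints and outside the cells. For $\xi\in\{-1,1\}^N$, let $\pi_\xi$ have density $1+\sum_e\xi_eg1_{Q_e}$ relative to $\pi_*$. It has the same $X$-marginal as $\pi_*$, and its conditional densities have the stated properties. We draw $\xi$ uniformly and then sample from $\pi_\xi$.

Define
$$\gamma_e(h)=\mathbb E_{\pi_*}\big[g1_{Q_e}1_{\{Y\le h(X)\}}\big]\in\Big[-\frac w{4N},0\Big],\qquad\Xi(h)=\sum_e\xi_e\gamma_e(h).$$
Under $\pi_\xi$, every pair $L\le U$ satisfies
$$\mathrm{CR}(L,U)\le\mathrm{IW}(L,U)+\Xi(U)-\Xi(L), \tag{B.7}$$
with equality when the interval stays inside the conditional support.

*The oracle.* Let $G=\max_{f\in\mathcal F_{2K}^B}\Xi(U_f)$. For these arrays,
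$$\gamma_e(U_f)=\frac w{4N}\Big(1_{\{l16^{-K}\le f_{ij}(x_r)\}}-1\Big).$$
In each block, apply Lemma B.2 to $W=\sum_{r,l}\xi_e\delta_{(x_r,\,l16^{-K})}$. A set $\tilde T\times J'$ contains at least $(N/B)256^{-k}/1024$ atoms, so (F6) allows $\omega=\sqrt{N/B}/128$. By (B.6),
$$\mathbb EG\ge\frac{wK}{512}\sqrt{\frac BN}\ge\frac{c_0\rho_n}{750\sqrt\Lambda}. \tag{B.8}$$
Bounded differences also give $\operatorname{Var}G\le N(w/(4N))^2\le1/n$.

Fix a maximizing $f$ and $\tau\in[0,\alpha/4]$. The coverage of $(L_s,U_f)$ is at least $1-3w/2\ge1-\alpha+\tau$ at $s=0$, and at most $1-\alpha$ at $s=\alpha$. It therefore equals $1-\alpha+\tau$ for some $s\in[0,\alpha]$. Since $s\le1-\alpha$, this lower endpoint lies below all the cells, so $\Xi(L_s)=0$. Equality in (B.7) yields
$$R^*_\tau(\mathcal H)\le1-\alpha+\tau-G. \tag{B.9}$$

*The learner.* Let $\mathcal V$ be the set of indices $e$ for which $Q_e$ contains an observation. Split $\Xi(\hat U)-\Xi(\hat L)=\Xi_1+\Xi_2$ into the sums over $e\in\mathcal V$ and over $e\notin\mathcal V$.

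The likelihood involves only the signs in $\mathcal V$. Given the data and the learner's randomness, the other signs are still independent and symmetric. Hence
$$\mathbb E\,\Xi_2^2\le N(w/(4N))^2\le1/n.$$

For $\Xi_1$, note that $\pi_\xi(Q_e)=2w/N$ for every $\xi$. Thus $\mathcal V$ is independent of $\xi$ and has the same law as for a sample from $\pi_*$. Take such a sample $(X_k,Y_k)_{k\le n}$ and independent symmetric signs $\varepsilon_k$. Let $\mathcal K$ index the first observation in each visited $Q_e$.

Condition on which $Q_e$, if any, contains each observation. For an observation in $Q_e$, the conditional mean of $g1_{\{Y\le h(X)\}}$ is $N\gamma_e(h)/(2w)$. Jensen's inequality, followed by contraction with $|g|\le1/2$, gives
$$\begin{aligned}\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{e\in\mathcal V}\xi_e\gamma_e(h)\Big|&\le\frac{2w}N\,\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{k\in\mathcal K}\varepsilon_kg(X_k,Y_k)1_{\{Y_k\le h(X_k)\}}\Big|\\&\le\frac wN\,\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{k=1}^n\varepsilon_k1_{\{Y_k\le h(X_k)\}}\Big|.\end{aligned}$$
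By desymmetrization, the last expectation is at most $2n\,\mathbb E\|\hat\pi_*-\pi_*\|_{\mathcal S}+\sqrt n$. This is at most $Cn\rho_n$ by (B.2) applied to $\pi_*$. Since $N\ge\Lambda nw$,
$$\mathbb E|\Xi_1|\le C\rho_n/\Lambda. \tag{B.10}$$

*Comparison.* The oracle's gain in (B.8) decays as $\Lambda^{-1/2}$, whereas the learner's in (B.10) decays as $\Lambda^{-1}$. Put $\zeta=c_0\rho_n/(3000\sqrt\Lambda)$, so that $\mathbb EG\ge4\zeta$. By Markov's inequality, we can fix $\Lambda$ so that $|\Xi_1|\le\zeta$ with probability at least $0.97$. By Chebyshev's inequality, we can then enlarge the constant in the sample-size condition so that each of $G\ge3\zeta$ and $|\Xi_2|\le\zeta$ has probability at least $0.97$.

Decrease $c$ so that $4c\rho_n\le\zeta$. By (B.7) and by (B.9) with $\tau=c\rho_n$, with probability at least $0.9$,
$$\big[\mathrm{IW}(\hat L,\hat U)-R^*_{c\rho_n}(\mathcal H)\big]+\big[1-\alpha-\mathrm{CR}(\hat L,\hat U)\big]\ge G-\Xi_1-\Xi_2-c\rho_n\ge3c\rho_n .$$
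On this event, one of the two brackets exceeds $c\rho_n$. The probability is an average over $\xi$, so the same bound holds for some fixed $\pi_\xi$. Since $D=2$, this is the claim. $\square$
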